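# Entanglement improves load-balanced two-server routing at every load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two non-communicating routers assign Poisson-arriving pairs of customers to two servers. They trade customer waiting time against the throughput of a baseline task whose output is strictly convex in uninterrupted time. Ferreira da Silva and Wehner certified numerically that entanglement improves this trade-off among memoryless load-balanced strategies, for exponential service times, load $0.8$ and splitting probabilities $p\in[0.075,0.325]$. In the same class of strategies, we prove the advantage at every load below one and every $p\in(0,1)$. For an arbitrary non-constant service law with finite variance, it holds at every such load and almost every $p$. We determine the optimal quantum trade-off in this class exactly, and show that one Bell pair per decision attains it. We also show that load balancing is a genuine restriction, and lift it from the classical side in two regimes: light traffic with bounded warm-up loss, and heavy traffic with nearly constant service times.

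## I. Introduction

Routers that must act before a message can pass between them can coordinate only through resources shared in advance. Shared entanglement allows joint decisions that shared randomness does not. For applications, one wants to know whether the resulting gain requires finely tuned parameters, and how large it can be.

Ferreira da Silva and Wehner [1] study a queueing model in which these questions are precise. Customers arrive in pairs, one at each router, and each router sees only its own customer's service time. Splitting a pair between the two servers shortens the wait, but interrupts more baseline work. They compare memoryless, load-balanced strategies at equal splitting probability $p$, and reduce the comparison to a non-local game. Entanglement then helps on the set $\mathcal P$ of those $p$ at which the quantum payoff exceeds the classical one. They certify by computation that $\mathcal P\supseteq[0.075,0.325]$ for exponential service at load $0.8$.

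In this work we determine $\mathcal P$ analytically. For exponential service, and for a broad class of continuous laws, $\mathcal P=(0,1)$ at every load. Any entangled pure two-qubit state then gives an advantage. For every non-constant law with finite variance, $\mathcal P$ is open and has full measure. These results come with an exact solution of the quantum game.

We also re-examine the benchmark. Load balancing is presented in [1] as costing no generality, but a classical size-interval rule can have a lower waiting time than all load-balanced strategies. We prove that the quantum advantage nevertheless survives against unbalanced classical routers in two limiting regimes. In one of them, light traffic with bounded warm-up loss, the classical routers may even know the entire past of the system.

## II. Related Work

The model, the game and the correspondence between payoff and waiting time are taken from [1]. Gardiner et al. [2] reproduced the advantage empirically by reinforcement learning. Both works obtain their quantum strategies numerically. We know of no earlier determination of the advantage region or of the quantum optimum.

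Other latency-constrained applications of non-local games appear in [3–5]. Quantum advantages are also known in static team problems [6], and against all adapted classical strategies in a dynamic control problem [7].

Our tools come from the theory of XOR games. We use Tsirelson's vector description of quantum correlations [8], and our upper bound is a dual certificate in the sense of Wehner [9]. Ramanathan et al. [10] characterized the finite XOR games without quantum advantage. Inequality (16) below is a continuous-input form of the necessity of their condition. Escolà, Calsamiglia and Winter [11] used complementary slackness to constrain optimal strategies, as we do in Lemma 4. Our statement on weakly entangled states is an analogue of Gisin's theorem [12] for one fixed task.

On the queueing side we use standard results [13] and the size-interval rule of Harchol-Balter, Crovella and Murta [14].

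## III. System Description

We use the system of [1] with a general service law. Pairs arrive as a Poisson process of rate $\lambda$. Their service times $X_1,X_2$ are independent copies of a random variable $X$. Throughout, we assume that

$$X>0,\qquad X\text{ is not constant},\qquad \mathbb E X=1,\qquad m_2:=\mathbb E X^2<\infty .$$

The condition $\mathbb EX=1$ fixes the unit of time. The load is $\rho=\lambda\in(0,1)$.

Router A sees $X_1$ and chooses a server $o_A\in\{\pm1\}$. Router B sees $X_2$ and chooses $o_B$. The pair is *split* if $o_A\ne o_B$ and *bunched* otherwise. Service is first-come, first-served, and a bunched pair is ordered at random. We write $W_q$ for the mean waiting time of a customer.

A server with no customers runs the baseline task, which produces $T(t)$ in an uninterrupted period of length $t$. We assume that $T$ is differentiable, increasing, strictly convex and of at most polynomial growth, with $T(0)=0$. We write $\mathcal T$ for the long-run baseline output per server and unit time.

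A strategy is *memoryless* if it applies the same rule to each pair with a fresh shared resource. It is *load-balanced* if it is memoryless and both outputs are multiplied by a fresh shared uniform sign. As in [1], strategies are load-balanced unless stated otherwise.

## IV. The Coordination Challenge

Let $C(x_1,x_2)=\mathbb E[o_Ao_B\mid x_1,x_2]$ be the correlation of a strategy. A pair is split with probability $r=(1-C)/2$, and $p=\mathbb E r$. The splitting benefit and the payoff are

$$w(x_1,x_2)=c_1x_1x_2+c_2(x_1+x_2),\qquad A=-\mathbb E[Cw],\tag{1}$$

where $c_1=\lambda/(2(1-\rho))$ and $c_2=1/4$. Put $G(\Lambda)=\Lambda\,\mathbb E\,T(I)$ for $I\sim\mathrm{Exp}(\Lambda)$.

**Lemma 1 (Payoff and Waiting Time).** *A load-balanced strategy has*

$$W_q=c_1m_2+\mathbb E[(1-r)w]=c_1m_2+\tfrac12(\mathbb Ew-A)\tag{2}$$

*and throughput $\mathcal T(p)=(1-\rho)\,G(\lambda(1+p)/2)$. Moreover $G'<0$.*

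This is shown in [1] for exponential service, and Appendix A covers general laws. The throughput therefore fixes $p$, and the routers must maximize $A$ at that $p$. They would like to split the pairs with large $w$, which neither can evaluate alone.

## V. Entanglement as a Coordination Resource

A deterministic strategy has $C=a(x_1)b(x_2)$ with $a,b$ valued in $\{\pm1\}$. A classical strategy is a shared-randomness mixture of deterministic ones.

In a quantum strategy, the routers share a state $|\psi\rangle$ on separable Hilbert spaces and make two-outcome measurements. These are described by Hermitian contractions $O_A(x_1)$ and $O_B(x_2)$, measurable in the inputs. Setting $u(x)=O_A(x)|\psi\rangle$ and $v(x)=O_B(x)|\psi\rangle$ gives

$$C(x_1,x_2)=\langle u(x_1),v(x_2)\rangle,\qquad |u|,|v|\le1,\tag{3}$$

in a real Hilbert space [8].

One family of strategies is central. The routers share $|\Phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$ and measure $\cos\vartheta(x)\,\sigma_z\pm\sin\vartheta(x)\,\sigma_x$, with the plus sign for A and the minus sign for B. This gives

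$$C(x_1,x_2)=\cos\big(\vartheta(x_1)+\vartheta(x_2)\big).\tag{4}$$

Let $A_{\rm cl}(p)$ and $A_{\rm qu}(p)$ be the optimal classical and quantum payoffs at splitting probability $p$. Let $W^{\rm cl}(p)$ and $W^{\rm qu}(p)$ be the corresponding waiting times. The saving and the advantage region are

$$\Gamma(p)=W^{\rm cl}(p)-W^{\rm qu}(p)=\tfrac12\big(A_{\rm qu}(p)-A_{\rm cl}(p)\big),\qquad \mathcal P=\{p:\Gamma(p)>0\}.$$

By mixing strategies, both waiting times are convex in $p$. They are minimal at $p=1$, and hence non-increasing. So every load-balanced classical strategy with throughput at least $\mathcal T(p)$ has $W_q\ge W^{\rm qu}(p)+\Gamma(p)$. At $p=0$ and $p=1$ the correlation is forced, so $\mathcal P\subseteq(0,1)$.

## VI. Main Results

We first determine the advantage region, and then give the optimal quantum strategy. We close with an example and with stronger classical benchmarks.

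**Definition 1 (Regular Law).** The law of $X$ is *regular* if $\mathbb E[1/|X-\theta|]=\infty$ for every $\theta$ with $0<\Pr[X>\theta]<1$. Here $1/0=\infty$.

A law is regular if it is supported on an interval and has a density that is positive and continuous in the interior. This includes the exponential, gamma, Weibull, log-normal, uniform and Pareto laws.

**Theorem 1 (Quantum Advantage Region).** *Consider load-balanced strategies under the assumptions of Section III.*

*(a) At every load $\rho\in(0,1)$, the set $\mathcal P$ is open and has Lebesgue measure one.*

*(b) If the law is regular, then $\mathcal P=(0,1)$ at every load. Shared randomness and one copy per pair of any entangled pure two-qubit state suffice for a strict advantage at each $p\in(0,1)$.*

*(c) If the law is regular and $\mathcal I\subset(0,1)$ is compact, there is $\delta>0$, depending only on the law and $\mathcal I$, such that for all $\rho\in(0,1)$ and $p\in\mathcal I$,*

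$$\Gamma(p)\ge\frac{\delta}{1-\rho}\qquad\text{and}\qquad W^{\rm qu}(p)\le(1-\delta)\,W^{\rm cl}(p).$$

The proof is in Appendix C. The region in (b) is the largest possible. The null set in (a) cannot be removed in general, since every two-point law has an exceptional $p$.

Part (a) rests on an exact solution of the quantum game. For $z>0$, $s\in\mathbb R$ and $c\in[-1,1]$, define

$$K(x)=e^{s}(z-x),\qquad L(x)=e^{-s}\big(c_1(z+x)+2c_2\big),$$

$$\Psi_z(s,c)=\mathbb E\sqrt{K(X)^2+2cK(X)L(X)+L(X)^2}.\tag{5}$$

**Theorem 2 (Optimal Quantum Strategies).** *Under the assumptions of Section III, for every $p\in(0,1)$,*

$$A_{\rm qu}(p)=\min_{z>0}\Big\{\tfrac14\Big(\min_{s\in\mathbb R}\max_{|c|\le1}\Psi_z(s,c)\Big)^2-(1-2p)\,w(z,z)\Big\},\tag{6}$$

*and one Bell pair attains this value.*

*If the support of $X$ has at least three points, the optimal correlation is almost surely unique. It is given by (4) with*

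$$\vartheta(x)=\arg\big(K(x)e^{i\gamma/2}+L(x)e^{-i\gamma/2}\big),\tag{7}$$

*where $z$ is a minimizer in (6) and $(s,\cos\gamma)$ is a saddle point of $\Psi_z$.*

The proof is in Appendix B. The optimization over all states and measurements thus reduces to three real parameters and a one-dimensional integral.

### A. Illustrative example: exponential service at load 0.8

For these parameters the largest saving reported in [1] is about $0.073$, near $p=0.2$. A simple strategy saves more, at a point outside the interval certified there.

**Proposition 1 (An Explicit Strategy).** *Let $X\sim\mathrm{Exp}(1)$ and $\lambda=0.8$. Strategy (4) with*

$$\vartheta(x)=\tfrac54\min(x,\tfrac74)-\tfrac12$$

*has $p=0.353\ldots$, and it saves more than $0.081$ over every load-balanced classical strategy with this $p$. If $|\Phi^+\rangle$ is mixed with white noise and retains fidelity at least $0.94$, the same measurements still give a strict advantage at the resulting splitting probability.*

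The proof, in Appendix D, uses only closed-form integrals.

### B. Unbalanced and informed classical routers

Proposition 1 of [1] asserts that some load-balanced strategy matches any given strategy in waiting time. The size-interval rule of [14] is a counterexample.

**Proposition 2 (Load Balancing is a Restriction).** *Let $X\sim\mathrm{Exp}(1)$ and $\lambda=0.8$. Every load-balanced strategy has $W_q\ge4$. Some deterministic memoryless strategy has $W_q<3.94$.*

The argument in [1] gives the two servers equal weight in the mean waiting time. An unbalanced rule can send most customers to the server with the shorter wait. This does not affect the game-theoretic comparison in [1] or Theorems 1 and 2, but it calls for a stronger benchmark.

Call a classical policy *informed* if both routers know the whole past at each arrival. This includes all arrival times, all earlier service times and decisions, and the states of both servers. Only the other router's current service time is hidden, and neither symmetry nor stationarity is required.

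For an informed policy we start the system empty. We define $W_q$ as the $\limsup$ of the expected mean wait in the first $N$ pairs. We define $\mathcal T$ as the $\liminf$ of the expected output per server up to the $N$th arrival, divided by $N/\lambda$.

We say that $T$ has *bounded warm-up loss* if, for some $\phi_{\max}$, the function $\ell(t)=\phi_{\max}t-T(t)$ increases to a finite limit $\ell_\infty$. The warm-up model of [1] has this property.

Let $\Gamma_0(p)$ be the value of $\frac12(A_{\rm qu}-A_{\rm cl})$ in the game with weights $(c_1,c_2)=(0,\frac14)$. Appendix C covers these weights. Hence $\Gamma_0(p)>0$ for almost every $p$, and for every $p\in(0,1)$ if the law is regular.

**Theorem 3 (Advantage Against Unbalanced Routers).** *Fix $X$ and $T$ as in Section III, and fix $p$ with $\Gamma_0(p)>0$.*

*(a) Suppose that $T$ has bounded warm-up loss. For all sufficiently small $\rho$, every informed classical policy with throughput at least $\mathcal T(p)$ satisfies*

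$$W_q\ge W^{\rm qu}(p)+\tfrac12\Gamma_0(p).$$

*(b) Replace the service time by $1+\varepsilon(X-1)$, keeping $\Gamma_0$ as defined for $X$. There are $\varepsilon_0>0$ and $\rho_0<1$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\rho_0\le\rho<1$, every memoryless classical strategy, balanced or not, with throughput at least $\mathcal T(p)$ satisfies*

$$W_q\ge W^{\rm qu}(p)+\frac{\varepsilon\,\Gamma_0(p)}{1-\rho}.$$

The proof is in Appendix E. In both parts the quantum routers remain load-balanced and use no state information.

## VII. Discussion and Outlook

The advantage is so widespread because classical thresholds are unstable. A router whose input $x$ is close to its threshold $\theta$ is nearly indifferent between the servers. Tilting its measurement by a small angle $f$ costs order $|x-\theta|f^2$, while interference with a tilt by the other router gains an amount linear in $f$. Optimizing over $f$ and averaging produces $\mathbb E[1/|X-\theta|]$, which diverges for a regular law.

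A strict advantage need not be large. We do not give explicit constants in Theorems 1(c) and 3, although (6) gives the quantum side exactly for any parameters.

The main open case is that of unbalanced strategies at intermediate load. In particular, we do not prove that entanglement helps at $\rho=0.8$ with exponential service when both sides may break the symmetry between the servers. The objective then depends on the marginals of the outputs, so the problem is no longer an XOR game. Independent arrivals at the two routers are also outside our results.

## VIII. Conclusion

Among load-balanced strategies, entanglement improves the trade-off between waiting time and throughput at every load, for every non-constant service law with finite variance. It does so at almost every operating point, and at every interior one for regular laws. One Bell pair per decision is optimal. In the two regimes of Theorem 3, the advantage also holds against unbalanced classical routing.

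## Appendix A: Queueing Formulas

This appendix treats an arbitrary memoryless strategy, balanced or not. Define

$$d_0=\tfrac12\mathbb E[o_A+o_B],\qquad d_1=\tfrac12\mathbb E[X_1o_A+X_2o_B],$$

$$d_2=\tfrac12\mathbb E[(X_1+X_2)(X_1o_A+X_2o_B)],\qquad H=m_2+\mathbb E[(1-r)X_1X_2].$$

A customer with output $o$ joins server $\pm1$ with indicator $(1\pm o)/2$. Expanding these indicators shows that server $\pm1$ receives:

- a fraction $(1\pm d_0)/2$ of the customers;
- work per pair with mean $1\pm d_1$ and second moment $H\pm d_2$;
- non-empty batches at rate $\Lambda_\pm=\lambda(1+p\pm d_0)/2$.

Put $\nu=\rho d_1/(1-\rho)$. If $|\nu|\ge1$, one server has load at least one and $W_q=\infty$. Otherwise, server $\pm1$ is free of customers for a fraction $(1-\rho)(1\mp\nu)$ of the time.

By the Pollaczek–Khinchine formula [13], an arriving pair finds mean work

$$\frac{\lambda(H\pm d_2)}{2(1-\rho)(1\mp\nu)}$$

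at that server. This work is independent of how the pair is routed. Bunching adds a mean delay of $(X_1+X_2)/4$ per customer. Weighting each server by its share of the customers gives

$$W_q=c_1\,\frac{H+d_0d_2+\nu(d_2+d_0H)}{1-\nu^2}+\tfrac14\mathbb E[(1-r)(X_1+X_2)].\tag{8}$$

The baseline periods of server $\pm1$ are $\mathrm{Exp}(\Lambda_\pm)$, and they occur at rate $(1-\rho)(1\mp\nu)\Lambda_\pm$. By the renewal reward theorem,

$$\mathcal T=\frac{1-\rho}{2}\big[(1-\nu)G(\Lambda_+)+(1+\nu)G(\Lambda_-)\big].\tag{9}$$

*Proof of Lemma 1.* Load balancing gives $d_0=d_1=d_2=0$, so (8) and (9) reduce to the stated formulas. As in [1], integration by parts gives $G(\Lambda)=\Lambda\int_0^\infty T'(t)e^{-\Lambda t}dt$. Thus $G$ is smooth, and $G'(\Lambda)=-\mathrm{Cov}(I,T'(I))$. This is negative because $T'$ is strictly increasing. ∎

*Proof of Proposition 2.* Here $c_1=m_2=2$, so (2) gives $W_q\ge4$.

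Let $\theta=1.678\ldots$ solve $(1+\theta)e^{-\theta}=\frac12$, and put $\alpha=e^{-\theta}=0.1866\ldots$. Let each router output $+1$ exactly when its service time is below $\theta$. Then $d_1=0$, $d_0=1-2\alpha$, $d_2=-2\alpha\theta^2$ and $H=\frac52$. The last term of (8) equals $\frac14$. Hence

$$W_q=\tfrac{21}4-4\alpha\theta^2(1-2\alpha)\approx3.932.\qquad∎$$

## Appendix B: The Quantum Value

In Appendices B and C, the weights $c_1,c_2\ge0$ are arbitrary but not both zero. For $t>0$ put

$$M=t-w,\qquad J_t=\mathbb E[MC]=A+t(1-2p),\qquad h_f(x)=\mathbb E[M(x,X)f(X)].$$

For every bounded $f$, the function $h_f$ is affine.

### 1. Removing the constraint

**Lemma 2 (Attainment and Multipliers).**

*(i) The values $A_{\rm cl}(p)$ and $A_{\rm qu}(p)$ are attained, the latter with one Bell pair.*

*(ii) Let $\mathcal S$ be a class of quantum strategies that contains the classical ones and is closed under mixing. Suppose that a strategy is optimal in $\mathcal S$ at its splitting probability $p\in(0,1)$. Then it maximizes $J_t$ over $\mathcal S$ for some $t>0$. If it is classical, almost all of its deterministic components also maximize $J_t$ over $\mathcal S$.*

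*Proof.* (i) By (3), the pair $(p,A)$ depends only on the inner products of $\mathbb Eu,\mathbb E[Xu]$ with $\mathbb Ev,\mathbb E[Xv]$. Projecting $u$ and $v$ onto the span of the last two vectors preserves these inner products. So we may take $u,v$ in the unit disc of $\mathbb R^2$. Any such pair is realized on $|\Phi^+\rangle$ by the contractions $u_1\sigma_z+u_2\sigma_x$ and $v_1\sigma_z+v_2\sigma_x$.

Disc-valued functions form a weak-\* compact subset of $L^\infty$, on which $u\mapsto(\mathbb Eu,\mathbb E[Xu])$ is continuous. Hence the quantum pairs $(p,A)$ form a compact set. The same argument applies to scalar $u,v\in[-1,1]$. The classical pairs form the convex hull of the resulting planar set, which is again compact.

(ii) The optimal payoff $A_{\mathcal S}$ is concave on $[0,1]$, so it has a supergradient $2t$ at $p$. This says exactly that the given strategy maximizes $J_t$. Since $w>0$ and $p<1$, its payoff is below $\mathbb Ew=A_{\mathcal S}(1)$, which forces $t>0$. The last claim holds because $J_t$ is linear in $C$. ∎

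### 2. The saddle point

Fix $t>0$, and let $z>0$ be the unique solution of $w(z,z)=t$. Direct expansion shows that, for every $s$,

$$M(x_1,x_2)=\tfrac12\big[K(x_1)L(x_2)+L(x_1)K(x_2)\big].\tag{10}$$

Note that $L(x)\ge L(0)>0$ for $x\ge0$. The affine functions $K$ and $L$ are linearly independent, since $K$ is non-zero and $K(z)=0<L(z)$. Write $R=\sqrt{K^2+2cKL+L^2}$.

**Lemma 3 (Saddle Point).** *The function $\Psi_z$ has a saddle point, minimal in $s$ and maximal in $c$. At any saddle point, with value $\Psi$:*

*(i) $R>0$ almost surely, and $\mathbb E[K^2/R]=\mathbb E[L^2/R]=:n<\infty$.*

*(ii) The number $\chi=\mathbb E[KL/R]$ satisfies $\chi=0$ if $|c|<1$, and $c\chi\ge0$ if $|c|=1$.*

*(iii) $n+|\chi|=n+c\chi=\Psi/2$.*

*Proof.* The function $R$ is concave in $c$. For convexity in $s$, write

$$R^2=\tfrac{1+c}2(K+L)^2+\tfrac{1-c}2(K-L)^2 .$$

As a function of $s$, each of $K\pm L$ is a multiple of an exponential or of a shifted $\cosh$ or $\sinh$. So $|K\pm L|$ is convex. Thus $R$ is a Euclidean norm of non-negative convex functions, and is convex.

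Moreover $R\ge\big||K|-|L|\big|$, and $\mathbb E|z-X|>0$. Hence $\Psi_z\to\infty$ as $|s|\to\infty$, uniformly in $c$. The minimax theorem for continuous convex–concave functions, applied on a large rectangle, gives a saddle point.

Suppose that $|c|<1$. Then $R^2\ge(1-|c|)(K^2+L^2)>0$. We may therefore differentiate in $c$ under the expectation, which gives $\chi=0$.

Suppose that $|c|=1$, and let $R'$ be the value of $R$ at $c'\in(-1,1)$. Maximality gives

$$0\le\frac{\mathbb E[R-R']}{|c-c'|}=\mathbb E\Big[\frac{2cKL}{R+R'}\Big].$$

Where $cKL>0$ we have $R=|K|+|L|$, so the integrand is at most $|K|+|L|$. Let $c'\to c$, using dominated convergence for the positive part and Fatou's lemma for the negative part. We find that $cKL/R$ is integrable with non-negative mean. Where $R=0$ we have $cKL=-L^2<0$, so that event is null. This proves (ii).

In both cases $(K^2+L^2)/R=R-2cKL/R$ is integrable. The derivative $\partial_sR=(K^2-L^2)/R$ is bounded in modulus by $|K|+|L|$. Stationarity in $s$ therefore gives (i). Finally $\Psi=\mathbb E[R^2/R]=2n+2c\chi$, which with (ii) gives (iii). ∎

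### 3. The value and its maximizers

Fix a saddle point $(s,c)$ and write $c=\cos\gamma$.

**Lemma 4 (Maximizers).** *The quantum maximum of $J_t$ is $\Psi^2/4$, and the strategy given by (4) and (7) attains it. For every maximizer $(u,v)$ there are vectors $e_1,e_2$ such that, almost surely,*

$$Ru=Ke_1+Le_2,\qquad Rv=Ke_2+Le_1,\qquad h_u=\tfrac{\Psi}{4}Rv.\tag{11}$$

*If the support of $X$ has at least three points, then*

$$|e_1|=|e_2|=1,\qquad\langle e_1,e_2\rangle=c,\tag{12}$$

*and all maximizers have the same correlation almost surely.*

*Proof. Upper bound.* Write $u_K=\mathbb E[Ku]$, and similarly for $u_L,v_K,v_L$. By (10), $2J_t=\langle u_K,v_L\rangle+\langle u_L,v_K\rangle$. Hence

$$4J_t=|u_K|^2+|u_L|^2+|v_K|^2+|v_L|^2-|u_K-v_L|^2-|u_L-v_K|^2.\tag{13}$$

Give vector-valued functions the inner product $(u,u')=\mathbb E[R\langle u,u'\rangle]$. Consider the positive operator $Su=(Ku_K+Lu_L)/R$. Its norm equals that of the Gram matrix of $K/R$ and $L/R$, which is

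$$\begin{pmatrix}n&\chi\\ \chi&n\end{pmatrix}.$$

By Lemma 3, this norm is $n+|\chi|=\Psi/2$. Therefore

$$|u_K|^2+|u_L|^2=(u,Su)\le\tfrac\Psi2\,\mathbb E[R|u|^2]\le\tfrac{\Psi^2}2.\tag{14}$$

The same holds for $v$, so (13) gives $J_t\le\Psi^2/4$.

*Attainment.* The function $\zeta=(Ke^{i\gamma/2}+Le^{-i\gamma/2})/R$ has modulus one, so $\zeta=e^{i\vartheta}$. We have

$$\mathbb E[K\zeta]=ne^{i\gamma/2}+\chi e^{-i\gamma/2},\qquad\mathbb E[L\zeta]=\chi e^{i\gamma/2}+ne^{-i\gamma/2}.$$

By Lemma 3(ii), either $\chi=0$ or $e^{\pm i\gamma}=c$. In both cases these two numbers equal $\frac\Psi2e^{i\gamma/2}$ and $\frac\Psi2e^{-i\gamma/2}$. The correlation (4) is $\mathrm{Re}[\zeta(x_1)\zeta(x_2)]$. So (10) gives

$$J_t=\mathrm{Re}\big(\mathbb E[K\zeta]\,\mathbb E[L\zeta]\big)=\Psi^2/4.$$

*Equality.* A maximizer has equality in (14) for both $u$ and $v$. Hence $|u|=|v|=1$, $Su=\frac\Psi2u$ and $Sv=\frac\Psi2v$ almost surely. By (13), it also has $u_K=v_L$ and $u_L=v_K$. Setting $e_1=2u_K/\Psi$ and $e_2=2u_L/\Psi$ gives the first two identities in (11). The third follows from $h_u=\frac12(Ku_L+Lu_K)$.

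Since $|u|=1$, we have $|Ke_1+Le_2|^2=K^2+2cKL+L^2$ on the support of $X$. Both sides are polynomials in $x$ of degree at most two. If the support has at least three points, they coincide identically. The polynomials $K^2$, $KL$ and $L^2$ are linearly independent, so (12) follows. Equations (11) and (12) determine $\langle u(x_1),v(x_2)\rangle$. ∎

*Proof of Theorem 2.* By Lemma 4, $A_{\rm qu}(p)+t(1-2p)\le\Psi^2/4$ for every $t>0$. By Lemma 2, equality holds for some $t>0$, and one Bell pair attains $A_{\rm qu}(p)$. This proves (6).

If $z$ is a minimizer in (6), every optimal strategy at $p$ maximizes $J_t$ for $t=w(z,z)$. The uniqueness statement of Lemma 4 then identifies its correlation. ∎

## Appendix C: The Advantage Region

### 1. Almost every splitting probability

Let $\mathcal E$ be the set of numbers $\alpha\in(0,1)$ of the form $\alpha=\Pr[X>\theta]$ with $\mathbb E[1/|X-\theta|]<\infty$.

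**Lemma 5.** *The set $\mathcal E$ has Lebesgue measure zero.*

*Proof.* Write $X=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ non-increasing. Take $\alpha\in\mathcal E$ and a corresponding $\theta$, which cannot be an atom. Then $Q>\theta$ almost everywhere on $(0,\alpha)$, and $Q<\theta$ almost everywhere on $(\alpha,1)$.

Suppose that $Q$ is differentiable at $\alpha$. Then $Q(\alpha)=\theta$ and $|Q(y)-\theta|=O(|y-\alpha|)$ near $\alpha$. This gives $\int_0^1dy/|Q(y)-\theta|=\infty$, a contradiction. The lemma follows because a monotone function is differentiable almost everywhere. ∎

*Proof of Theorem 1(a).* Both optimal payoffs are concave, and hence continuous on $(0,1)$. So $\mathcal P$ is open.

Let $p\in(0,1)\setminus\mathcal P$. An optimal classical strategy at $p$ is then optimal among quantum strategies. By Lemma 2, it is a mixture of deterministic strategies $(a,b)$ that attain the quantum maximum of one and the same $J_t$. Lemma 4 applies to each of them with real scalars $e_1,e_2$.

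*At least three support points.* By (12), $c=e_1e_2=\pm1$. Then $R=|K+cL|$, and (11) gives

$$a=e_1\operatorname{sign}(K+cL),\qquad b=ca.\tag{15}$$

All components therefore have the same correlation, so each has splitting probability $p$. As $0<p<1$, the affine function $K+cL$ takes both signs with positive probability. Hence $R$ is a positive multiple of $|x-\theta|$ for some $\theta$ with $\alpha=\Pr[X>\theta]\in(0,1)$.

Now $\mathbb E[L^2/R]<\infty$ by Lemma 3, and $L\ge L(0)>0$. So $\alpha\in\mathcal E$. By (15), $p$ equals $2\alpha(1-\alpha)$ or $1-2\alpha(1-\alpha)$. By Lemma 5 these values form a null set.

*Two support points $y_1<y_2$.* Put $M_{ij}=M(y_i,y_j)$, so that $M_{11}>M_{12}>M_{22}$. By (11), every deterministic maximizer has $b=\operatorname{sign}h_a$ and $|h_a|=\Psi R/4$. If all of them have the same $a$ up to sign, they have the same splitting probability.

Otherwise, take two of them with $a'\ne\pm a$. Then $a+a'$ and $a-a'$ are supported on different single points. On the support, $h_{a+a'}h_{a-a'}=h_a^2-h_{a'}^2=0$. This gives $M_{11}M_{12}=M_{12}M_{22}=0$, and so $M_{11}>M_{12}=0>M_{22}$.

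Every deterministic maximizer must now bunch $(y_1,y_1)$ and split $(y_2,y_2)$. The four signs $a(y_i)b(y_j)$ have product one, so it splits exactly one of the two mixed pairs. Again all deterministic maximizers have the same splitting probability.

In either case, $p$ is the splitting probability of one of finitely many deterministic strategies. ∎

**Remark.** For a two-point law, $p=\Pr[X=y_2]$ is not in $\mathcal P$. Let B's output be constant, and let A disagree with it exactly when $X_1=y_2$. Every split pair then has benefit at least that of every bunched pair. This is optimal at the given $p$ even with full information.

### 2. Regular laws and weak entanglement

*Proof of Theorem 1(b).* In a Schmidt basis, an entangled pure two-qubit state has $\langle\sigma_z\otimes\sigma_z\rangle=1$ and $\langle\sigma_x\otimes\sigma_x\rangle=\kappa>0$. The two mixed correlators of $\sigma_x$ and $\sigma_z$ vanish. Let $\mathcal S$ be the class of strategies that use this state and shared randomness.

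Suppose that $\mathcal S$ gives no advantage at some $p\in(0,1)$. By Lemma 2, an optimal classical strategy at $p$ is a mixture of deterministic strategies $(a,b)$ that maximize some $J_t$ over $\mathcal S$. We show that every such $a$ and $b$ is constant.

Since neither router can improve on its own, $ah_b=|h_b|$ and $bh_a=|h_a|$ almost surely. For bounded functions $f,g$, let the routers measure

$$a\cos(\epsilon f)\,\sigma_z+\sin(\epsilon f)\,\sigma_x\qquad\text{and}\qquad b\cos(\epsilon g)\,\sigma_z+\sin(\epsilon g)\,\sigma_x .$$

The correlation is $ab\cos(\epsilon f)\cos(\epsilon g)+\kappa\sin(\epsilon f)\sin(\epsilon g)$. The coefficient of $\epsilon^2$ in $J_t$ cannot be positive, so

$$2\kappa\,\mathbb E[fh_g]\le\mathbb E[|h_b|f^2]+\mathbb E[|h_a|g^2].\tag{16}$$

Suppose that $a$ is not almost surely constant. Then each of $h_b\ge0$ and $h_b\le0$ holds with positive probability. So the affine function $h_b$ vanishes at some $\theta>0$ with $\Pr[X\le\theta]>0$ and $\Pr[X\ge\theta]>0$. Either $\theta$ is an atom or $0<\Pr[X>\theta]<1$. In both cases $\mathbb E[1/|X-\theta|]=\infty$.

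Choose $\beta>0$ with $|h_b(x)|\le\beta|x-\theta|$, and take $g=\operatorname{sign}M(\theta,\cdot)$. The function $M(\theta,\cdot)$ has non-zero slope and $X$ is not constant, so $h_g(\theta)=\mathbb E|M(\theta,X)|>0$. Hence $h_g\ge\eta>0$ on a neighbourhood $B$ of $\theta$. For $\tau>0$, put

$$f(x)=\frac{\kappa\eta}{\beta}\,\frac{\mathbf 1_B(x)}{|x-\theta|+\tau},\qquad N_\tau=\mathbb E\Big[\frac{\mathbf 1_B(X)}{|X-\theta|+\tau}\Big].$$

Then (16) gives

$$\frac{2\kappa^2\eta^2}{\beta}N_\tau\le\frac{\kappa^2\eta^2}{\beta}N_\tau+\mathbb E|h_a|.$$

This is impossible, because $N_\tau\to\infty$ as $\tau\to0$. So $a$ is constant, and by symmetry so is $b$.

The optimal classical strategy therefore has $r\equiv p$, and $\mathbb E[rw]=p\,\mathbb Ew$. Now let B's output be constant, and let A disagree with it on the top $p$-quantile of $X_1$, randomizing at an atom. This strategy has $\mathbb E[rw]>p\,\mathbb Ew$, since $\mathbb E[w\mid X_1]$ is strictly increasing. This contradicts optimality. ∎

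### 3. Uniformity in the load

*Proof of Theorem 1(c).* First restrict the weights to the segment $c_1+c_2=1$. Both optimal payoffs are Lipschitz in the weights, uniformly in $p$, and continuous in $p\in(0,1)$. So $\Gamma$ is jointly continuous. By (b) it is positive, including at the ends of the segment. It therefore has a minimum $\delta_0>0$ over the segment and $p\in\mathcal I$.

By homogeneity, $\Gamma(p)\ge\delta_0(c_1+c_2)$ for all weights. For the queueing weights,

$$c_1+c_2=\frac{1+\rho}{4(1-\rho)},\qquad W^{\rm cl}(p)\le c_1(m_2+1)+2c_2\le(m_2+1)(c_1+c_2).$$

Take $\delta=\delta_0/\max(4,m_2+1)$. ∎

## Appendix D: The Explicit Strategy

We prove Proposition 1. Take $t=\frac52$ and write $\xi_i=x_i-1$. Then

$$M=-\tfrac94(\xi_1+\xi_2)-2\xi_1\xi_2 .$$

### 1. Classical upper bound

For B's rule $b$, put $b_0=\mathbb Eb$ and $b_1=\mathbb E[(1-X)b]$. The best response of A achieves

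$$J_t=N(b_0,b_1):=\mathbb E\Big|\tfrac94b_1-\big(\tfrac94b_0-2b_1\big)(X-1)\Big|.$$

The function $N$ is convex and even, so we may assume $b_1\ge0$. We have $b_0\le1$. For every $\theta\ge0$ we also have

$$b_1+(\theta-1)b_0=\mathbb E[(\theta-X)b]\le\mathbb E|X-\theta|=\theta-1+2e^{-\theta}.$$

With $\theta\in\{0,\frac12,1,2\}$, these constraints define a hexagon. We evaluate $N$ at its vertices using the same formula for $\mathbb E|X-\theta|$. At the two vertices with $b_1=2/e$, the expression inside the modulus is non-negative.

| Vertex $(b_0,b_1)$ | $N$ |
|---|---|
| $(\pm1,\ 0)$ | $9/(2e)$ |
| $(4e^{-1/2}-3,\ 4e^{-1/2}-2)$ | $\approx1.508$ |
| $(1+4/e-4e^{-1/2},\ 2/e)$ | $9/(2e)$ |
| $(1+2e^{-2}-2/e,\ 2/e)$ | $9/(2e)$ |
| $(1,\ 2e^{-2})$ | $\approx1.489$ |

By convexity, every classical strategy has $J_t\le9/(2e)<1.656$.

### 2. Quantum lower bound

Put $\beta=1-\frac54i$ and $q=e^{-7\beta/4}$. For Lipschitz $f$, integration by parts gives $\mathbb E[(X-1)f(X)]=\mathbb E[Xf'(X)]$. Hence

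$$y_0:=e^{i/2}\,\mathbb E[e^{i\vartheta}]=\frac{1-q}\beta+q\approx0.39811+0.62327i,$$

$$y_1:=e^{i/2}\,\mathbb E[(X-1)e^{i\vartheta}]=\frac{5i}4\cdot\frac{1-(1+\frac74\beta)q}{\beta^2}\approx-0.52514+0.18669i.$$

It follows that

$$1-2p=\mathrm{Re}(e^{-i}y_0^2)\approx0.2933,\qquad J_t=-\mathrm{Re}\big[e^{-i}(\tfrac92y_0y_1+2y_1^2)\big]\approx1.8188 .$$

At equal $p$, differences in $J_t$ are differences in $A$. The saving therefore exceeds $(1.818-1.656)/2=0.081$.

White noise multiplies $C$, and hence $J_t$, by $(4F-1)/3$, where $F$ is the fidelity. For $F\ge0.94$ this factor is at least $0.92$, and $0.92\times1.818>1.656$. ∎

## Appendix E: Unbalanced and Informed Classical Routers

We prove Theorem 3. Both parts use the following fact. If $V\ge0$ is convex and non-increasing on $[0,1]$, then

$$V(p')\ge V(p)-\frac{V(0)}p\,(p'-p)^+.\tag{17}$$

### 1. Light traffic

Let $\lambda<\frac12$. Fix an informed classical policy with throughput at least $\mathcal T(p)$. Let $S_k$ be the indicator that pair $k$ is split, and put $p_N=\frac1N\sum_{k\le N}\mathbb ES_k$.

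**Step 1: a reference queue.** Feed all arriving work to a single unit-speed server. Its workload bounds the total workload of the real system. Indeed, both have the same jumps, and the real workload drains at rate at least one while it is positive.

The reference queue has load $2\lambda<1$ and starts empty. So the workload seen by any arrival is stochastically smaller than the stationary workload [13]. It therefore has bounded mean, and is non-zero with probability at most $2\lambda$.

Let $D_k$ be the time for which the reference queue has been empty when pair $k$ arrives. Given $D_k>0$, it is distributed as $I_\lambda\sim\mathrm{Exp}(\lambda)$. Hence

$$\mathbb E[\ell_\infty-\ell(D_k)]\le\ell_\infty\eta,\qquad\eta:=2\lambda+1-\frac{\mathbb E\,\ell(I_\lambda)}{\ell_\infty}.$$

Note that $\eta\to0$ as $\lambda\to0$.

**Step 2: throughput limits splitting.** Up to the $N$th arrival, the two servers spend an expected total time $2N/\lambda-2N+O(1)$ on the baseline task. Their output is $\phi_{\max}$ times the baseline time, minus the sum of $\ell$ over the baseline periods.

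If $D_k>0$, pair $k$ ends $1+S_k$ baseline periods, each of length at least $D_k$. By Step 1,

$$\mathbb E[(1+S_k)\ell(D_k)]\ge\ell_\infty(1+\mathbb ES_k-2\eta).$$

Summing over $k$ and dividing by $2N/\lambda$ gives

$$\mathcal T\le\phi_{\max}(1-\lambda)-\tfrac12\lambda\ell_\infty\big(1+\limsup_Np_N-2\eta\big).$$

On the other hand, $G(\Lambda)=\phi_{\max}-\Lambda\,\mathbb E\,\ell(I)\ge\phi_{\max}-\Lambda\ell_\infty$. So

$$\mathcal T(p)\ge\phi_{\max}(1-\lambda)-\tfrac12\lambda\ell_\infty(1+p).$$

Since $\mathcal T\ge\mathcal T(p)$, we obtain $\limsup_Np_N\le p+2\eta$.

**Step 3: waiting time.** Let $V_{\rm cl}(p)$ and $V_{\rm qu}(p)$ be the classical and quantum minima of $\frac14\mathbb E[(1-r)(X_1+X_2)]$ at splitting probability $p$. Then $V_{\rm cl}-V_{\rm qu}=\Gamma_0$ and $V_{\rm cl}(0)=\frac12$.

The service times of pair $k$ are independent of the past. Conditionally on the past, the routers therefore play a classical strategy. Averaging over the past and over $k\le N$ gives a classical strategy with splitting probability $p_N$.

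Counting only the delay within bunched pairs, the expected mean wait in the first $N$ pairs is at least $V_{\rm cl}(p_N)$. By Step 2 and (17), $W_q\ge V_{\rm cl}(p)-\eta/p$. By (2), $W^{\rm qu}(p)\le V_{\rm qu}(p)+c_1(m_2+1)$. Therefore

$$W_q-W^{\rm qu}(p)\ge\Gamma_0(p)-\frac\eta p-\frac{\lambda(m_2+1)}{2(1-\lambda)}.$$

The two error terms do not depend on the policy, and they vanish as $\lambda\to0$. This proves Theorem 3(a). ∎

### 2. Heavy traffic

Let $\rho\ge\frac12$ and $0<\varepsilon<1$. All queueing quantities now refer to the service times $1+\varepsilon(X_i-1)$. Implied constants depend only on $X$, $T$ and $p$.

Fix a memoryless classical strategy with splitting probability $p'$ and throughput at least $\mathcal T(p)$. In the notation of Appendix A we may assume $|\nu|<1$, since otherwise $W_q=\infty$.

**Step 1: the marginals are small.** We have $d_0-d_1=O(\varepsilon)$, $d_2-2d_1=O(\varepsilon)$ and $|d_1|\le2(1-\rho)|\nu|$. Hence $d_0$ and $d_2$ are $O(\varepsilon+(1-\rho)|\nu|)$. Put

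$$\Delta=\varepsilon^2+\varepsilon|\nu|+(1-\rho)\nu^2 .$$

Then $d_0^2$, $d_0d_2$, $\nu d_0$ and $\nu d_2$ are all $O(\Delta)$. We take $\varepsilon$ and $1-\rho$ small, so that $d_0$ and $\Delta$ are small.

**Step 2: throughput limits splitting.** The rates $\Lambda_\pm$ lie in a fixed compact subset of $(0,\infty)$. Taylor expansion of (9) gives

$$\frac{\mathcal T}{1-\rho}=G\big(\lambda(1+p')/2\big)+O(\Delta).$$

On that set, $G'$ is negative and bounded away from zero. So $\mathcal T\ge\mathcal T(p)$ implies $p'\le p+O(\Delta)$.

**Step 3: imbalance gains only at second order.** We have $1\le H=O(1)$. So the numerator in (8) is $H+O(\Delta)\ge\frac12$. Using $(1-\nu^2)^{-1}\ge1+\nu^2$, we get

$$W_q\ge c_1H+\tfrac14\mathbb E[(1-r)(X_1+X_2)]+c_1\big(\tfrac12\nu^2-O(\Delta)\big),$$

where $X_1,X_2$ in this display denote the rescaled service times. The first two terms are the waiting time of the load-balanced version of the strategy. Their sum is at least $W^{\rm cl}(p')$.

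Since $W^{\rm cl}(0)=O(c_1)$, Step 2 and (17) give

$$W_q\ge W^{\rm cl}(p)+c_1\big(\tfrac12\nu^2-B\Delta\big)$$

for some constant $B$. Choose $\rho_0$ so that also $B(1-\rho_0)\le\frac14$. Completing the square in $|\nu|$ then yields

$$W_q\ge W^{\rm cl}(p)-(B+B^2)\,c_1\varepsilon^2 .$$

**Step 4: entanglement gains at first order.** With $\xi_i=X_i-1$, the splitting benefit is

$$c_1+2c_2+\varepsilon(c_1+c_2)(\xi_1+\xi_2)+c_1\varepsilon^2\xi_1\xi_2 .$$

At fixed $p$, additive constants do not affect $\Gamma$. The last term changes $\Gamma$ by $O(c_1\varepsilon^2)$. Hence

$$\Gamma(p)=4\varepsilon(c_1+c_2)\Gamma_0(p)+O(c_1\varepsilon^2).$$

Combining this with Step 3 gives

$$W_q-W^{\rm qu}(p)\ge\frac{(1+\rho)\,\varepsilon\,\Gamma_0(p)-O(\varepsilon^2)}{1-\rho}.$$

Since $\rho\ge\frac12$, the right side is at least $\varepsilon\Gamma_0(p)/(1-\rho)$ for all sufficiently small $\varepsilon$. This proves Theorem 3(b). ∎
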